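# DAG-Structured Cluster Recovery by Connected Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Llama algorithm builds overlapping clusters by repeatedly uniting each cluster with its nearest neighbor. Monath, Zaheer, Dubey, Ahmed and McCallum proved that its output contains every target cluster when the data are model-based separated. Their argument classifies the merges made in every round. We give a short, self-contained proof that needs no such classification: each target cluster appears in the last round in which all of its points lie in connected clusters. The proof allows ties and asymmetric linkage functions, extends to noisy separation by changing one step, and gives the exact worst-case number of rounds.

## 1 Introduction

Agglomerative clustering is easiest to analyze when each round is a partition of the data. A point then belongs to one cluster at a time, and every merge lowers the number of clusters. It is enough to show that no fragment of a target cluster is merged with an outside point.

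Llama (Monath et al., 2021a) gives up these properties in order to represent overlapping clusters. A cluster can take part in many merges in one round, and the number of clusters need not fall with each merge. Even on separated data, an unfinished fragment of one target cluster can be merged with outside points, because a finished target cluster may select it as a nearest neighbor.

The main theorem of Monath et al. (2021a) states that Llama nevertheless recovers the target partition under model-based separation. They first show that every merged pair has one of three forms relative to the target partition (their Lemma 1). They then argue that each target cluster is eventually completed.

**Contributions:** We prove this theorem at full strength from the definitions alone (§4.1). The argument treats one target cluster at a time and asks only that each of its points lie in *some* connected cluster. Additional clusters cannot spoil this property, so merges across target clusters never have to be examined. The proof has no case analysis and uses the separation assumption once. The same argument gives the noisy recovery guarantee (§4.2) and shows that $K-1$ rounds suffice and can be necessary, where $K$ is the size of the largest target cluster (§4.3).

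## 2 Clustering Structures

Let $X$ be a set of $N\ge 1$ points. A *cluster* is a nonempty subset of $X$. A *cover* is a set of clusters with union $X$, and a *partition* is a cover whose members are disjoint. Covers are sets, so a cluster occurs in a cover at most once.

**Definition 1. (DAG-Structured Clustering (Monath et al., 2021a))** *A set of clusters $\mathcal D$ is a DAG-structured clustering if its members include $X$ and every singleton. A partition $\mathcal H$ is consistent with $\mathcal D$ if $\mathcal H\subseteq\mathcal D$.*

The directed acyclic graph in question is the Hasse diagram of $\mathcal D$ under inclusion. We will need only its set of nodes.

## 3 DAG-Structured Clustering

A *linkage function* $f$ assigns a real similarity $f(A,B)$ to each ordered pair of clusters. Llama starts from the singletons, and round $i$ produces a cover $\mathcal H^{(i)}$.

> **Algorithm 1** Llama (Monath et al., 2021a)
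>
> **Input:** dataset $X$, linkage function $f$
>
> 1. Set $\mathcal H^{(0)}=\{\{x\}\mid x\in X\}$ and $i=0$.
> 2. While $\mathcal H^{(i)}$ has at least two clusters:
>    - each $C\in\mathcal H^{(i)}$ *selects* a cluster $C'\in\mathcal H^{(i)}\setminus\{C\}$ that maximizes $f(C,C')$;
>    - set $\mathcal H^{(i+1)}=\{C\cup C'\mid C\in\mathcal H^{(i)}\}$ and increase $i$ by one.
> 3. Return $\mathcal D=\mathcal H^{(0)}\cup\dots\cup\mathcal H^{(i)}$.

Ties may be broken in any way. The original presentation prevents a cluster from selecting itself through the convention $f(C,C)=-\infty$, and we have written this exclusion directly. It also has an optional limit $L$ on the number of rounds. We use the default $L=\infty$ and treat finite $L$ in §4.3.

## 4 Theoretical Analysis

Throughout, $G=(X,E)$ is an undirected graph that the algorithm does not observe. Its connected components form the *target partition* $\mathcal H^\star$. A cluster is *connected* if it induces a connected subgraph of $G$.

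### 4.1 Model-based Separation

Informally, the assumption says that a cluster prefers any partner with which it forms a connected set to any partner with which it does not.

**Definition 2. (Model-based Separation (Monath et al., 2019))** *The linkage function $f$ separates $G$ if, for all clusters $C_0,C_1,C_2$,*

$$C_0\cup C_1\text{ is connected and }C_0\cup C_2\text{ is not}\quad\Longrightarrow\quad f(C_0,C_1)>f(C_0,C_2).\tag{1}$$

*In this case $X$ is called model-based separated with respect to $f$.*

We begin with an observation that holds for every linkage function.

**Lemma 1.** *Every cluster of $\mathcal H^{(i)}$ has at least $i+1$ points. In particular, Algorithm 1 halts.*

*Proof.* This holds for $i=0$. Each cluster of $\mathcal H^{(i+1)}$ is a union of two distinct clusters of $\mathcal H^{(i)}$, so it is strictly larger than one of them. ∎

**Theorem 1.** *If $f$ separates $G$, then the output $\mathcal D$ of Algorithm 1 satisfies $\mathcal H^\star\subseteq\mathcal D$.*

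*Proof.* Fix $C^\star\in\mathcal H^\star$. Call round $i$ *good* if every point of $C^\star$ lies in a connected cluster of $\mathcal H^{(i)}$. Round $0$ is good, so by Lemma 1 there is a last good round $t$. Suppose that $C^\star\notin\mathcal H^{(t)}$.

Take any $x\in C^\star$ and a connected $C\in\mathcal H^{(t)}$ containing $x$. Since $C^\star$ is a component and $C\ne C^\star$, we have $C\subsetneq C^\star$, and some edge joins $C$ to a point $y\in C^\star\setminus C$. Take a connected $B\in\mathcal H^{(t)}$ containing $y$. As $B\neq C$, round $t+1$ takes place, and $C$ selects some $C'$ with $f(C,C')\ge f(C,B)$. The set $C\cup B$ is connected, so by (1) the set $C\cup C'$ is connected too.

Thus every $x\in C^\star$ lies in a connected cluster of $\mathcal H^{(t+1)}$, contrary to the choice of $t$. Hence $C^\star\in\mathcal H^{(t)}\subseteq\mathcal D$. ∎

This is Theorem 1 of Monath et al. (2021a), without their assumptions that $f$ is symmetric and takes values in $\mathbb R^+$. The proof never evaluates $f(C,C)$, so the convention on self-similarity does not affect it. Both proofs also apply as written if a cluster is merged separately with each of its tied nearest neighbors.

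### 4.2 Noisy Model-based Separation

Monath et al. (2021a) also allow a single point to prefer a wrong partner, as long as one of its neighbors in $G$ selects it.

**Definition 3. (Noisy Model-based Separation (Monath et al., 2021a))** *The linkage function $f$ noisily separates $G$ if every triple of clusters $C_0,C_1,C_2$ that violates (1) has both of the following properties:*

- *$|C_0|=|C_1|=|C_2|=1$ and $f(C_0,C_2)>f(C_0,C_1)$;*
- *for some $z\in X$, the set $C_0\cup\{z\}$ is connected and $C_0$ is the nearest neighbor of $\{z\}$ in $\mathcal H^{(0)}$.*

If there are ties, "the nearest neighbor" means the one that Algorithm 1 selects.

**Proposition 1.** *If $f$ noisily separates $G$, then the output $\mathcal D$ of Algorithm 1 satisfies $\mathcal H^\star\subseteq\mathcal D$.*

This recovers their Proposition 1. Only the appeal to (1) needs to change; see Appendix §A.1.

### 4.3 Complexity

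Let $K=\max_{C^\star\in\mathcal H^\star}|C^\star|$. Monath et al. (2021a, Proposition 5) show that $K$ rounds suffice for recovery. Lemma 1 turns any recovery guarantee into a bound on rounds, and the resulting bound is exact.

**Proposition 2. (Number of Rounds).** *If $f$ separates or noisily separates $G$, then $\mathcal H^\star\subseteq\mathcal D$ under any round limit $L\ge K-1$. For every $K\geq 2$, there is a separated instance with a symmetric, positive linkage function on which $K-2$ rounds do not suffice.*

The proof is in Appendix §A.2.

## 5 Related Work

**The original analysis.** The algorithm and both recovery statements are due to Monath et al. (2021a). Their Lemma 1 asserts that for every merged pair $(C,C')$ in every round, some $C^\star\in\mathcal H^\star$ satisfies

$$C\cup C'\subseteq C^\star,\qquad C^\star\subseteq C,\qquad\text{or}\qquad C^\star\subseteq C'.\tag{2}$$

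This describes the whole run, including merges that play no part in recovery.

Containment alone also does not carry an induction from one round to the next. Let $G$ consist of the paths $1,2,\dots,6$ and $7,8,9$, and consider the cover

$$\{1,4\},\quad\{2,5\},\quad\{3,6\},\quad\{7,8\},\quad\{8,9\}.$$

Each member lies inside a target cluster. Let $f(A,B)$ be $3$ if $A\cup B$ is connected, $2$ if $A\cup B=\{1,4,7,8\}$, and $1$ otherwise. Then $f$ separates $G$, yet $\{1,4\}$ selects $\{7,8\}$, which violates (2). This does not contradict their lemma, since Llama never forms the disconnected pair $\{1,4\}$. It shows that an inductive proof of (2) has to carry further information, such as connectivity. Our proof shows that connectivity of one cluster per point is already enough, so (2) can be dropped.

This comparison refers to the lemma and proof sketch in the main text of Monath et al. (2021a). We were not able to consult their supplementary appendix or the body of the dissertation of Monath (2022), and we know of no independent proof of the theorem.

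**Separation and hierarchies.** Model-based separation was introduced by Monath et al. (2019) as a generalization of strict separation (Balcan et al., 2008). Their Fact 1 shows that hierarchical agglomerative clustering recovers the target partition because connected merges outscore disconnected ones. Our use of (1) is that same observation. Monath et al. (2021b) obtain a recovery guarantee for the sub-cluster component algorithm by relating it to agglomerative clustering. In both of these arguments each round is a partition, so neither applies directly to Llama.

**Nearest neighbor merging.** Llama was motivated by the reciprocal nearest neighbor algorithm (Murtagh, 1983). Measuring progress by the size of the smallest cluster is standard in the analysis of the spanning tree algorithm of Borůvka (1926), on which affinity clustering is based (Bateni et al., 2017). There the clusters are disjoint and the minimum size at least doubles in each round. Lemma 1 is the counterpart for clusters that are merely distinct.

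## 6 Conclusion

Recovery by Llama follows from two facts. The smallest cluster grows in every round, and a target cluster remains covered by connected clusters until it appears. These facts also account for the noisy guarantee and the worst-case number of rounds. Like the original theorem, our results concern Algorithm 1, and not its variants that limit the number of parents or sparsify the neighbor search.

## References

M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. *Symposium on Theory of Computing (STOC)*, 2008.

M. Bateni, S. Behnezhad, M. Derakhshan, M. Hajiaghayi, R. Kiveris, S. Lattanzi, and V. Mirrokni. Affinity clustering: Hierarchical clustering at scale. *Advances in Neural Information Processing Systems (NeurIPS)*, 2017.

O. Borůvka. O jistém problému minimálním. *Práce Moravské Přírodovědecké Společnosti*, 1926.

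N. Monath. *Incremental Non-Greedy Clustering at Scale.* PhD thesis, University of Massachusetts Amherst, 2022.

N. Monath, A. Kobren, A. Krishnamurthy, M. R. Glass, and A. McCallum. Scalable hierarchical clustering with tree grafting. *Knowledge Discovery and Data Mining (KDD)*, 2019. arXiv:2001.00076.

N. Monath, M. Zaheer, A. Dubey, A. Ahmed, and A. McCallum. DAG-structured clustering by nearest neighbors. *Artificial Intelligence and Statistics (AISTATS)*, PMLR 130:2854–2862, 2021a.

N. Monath, A. Dubey, G. Guruganesh, M. Zaheer, A. Ahmed, A. McCallum, G. Mergen, M. Najork, M. Terzihan, B. Tjanaka, Y. Wang, and Y. Wu. Scalable hierarchical agglomerative clustering. *Knowledge Discovery and Data Mining (KDD)*, 2021b. arXiv:2010.11821.

F. Murtagh. A survey of recent advances in hierarchical clustering algorithms. *The Computer Journal*, 1983.

## A Proofs of the Propositions

### A.1 Noisy Model-based Separation

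*Proof of Proposition 1.* Follow the proof of Theorem 1. It uses (1) only for the triple $(C,B,C')$, and only to find a connected cluster of $\mathcal H^{(t+1)}$ containing $x$. Suppose this triple violates (1). By Definition 3, $C=\{x\}$, so $t=0$ by Lemma 1. The same definition gives a point $z$ such that $\{z\}$ selects $\{x\}$ and $\{x,z\}$ is connected. Then $\{x,z\}\in\mathcal H^{(1)}$ is the required cluster. ∎

### A.2 Number of Rounds

*Proof of Proposition 2.* A run with a round limit is an initial segment of a run without one. In the latter, each $C^\star\in\mathcal H^\star$ belongs to some $\mathcal H^{(t)}$, by Theorem 1 or Proposition 1. Lemma 1 gives $t\le |C^\star|-1\le K-1$.

For the lower bound, write $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$. Let $G$ be the complete graph on $X=[K]$, and let

$$f(A,B)=\sum_{j\in A\cup B}2^{-j}.$$

Every cluster is connected, so (1) holds vacuously and $\mathcal H^\star=\{X\}$. We claim that

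$$\mathcal H^{(i)}=\{[i]\cup\{j\}\mid i<j\le K\}\qquad\text{for }0\le i\le K-1.$$

This holds for $i=0$. Suppose it holds for some $i\le K-2$. Since the weights $2^{-j}$ decrease strictly, each $[i]\cup\{j\}$ with $j>i+1$ selects $[i+1]$, while $[i+1]$ selects $[i]\cup\{i+2\}$. The resulting unions are exactly the sets $[i+1]\cup\{j\}$ with $i+1<j\le K$, which proves the claim. All clusters of round $i$ therefore have exactly $i+1$ points, and $X$ first appears in round $K-1$. ∎
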